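\documentclass{article}
\usepackage{amssymb,amsfonts,amsmath,latexsym}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{cor}[thm]{Corollary}
\newcommand\R{{\mathbb R}}
\newcommand\C{{\mathbb C}}
\newcommand\E{{\mathbb E}}
\newcommand\eps{\varepsilon}
\newcommand\err{\operatorname{err}}

\title{Almost $\chi$-isotropic deformed random fields and their distance to spiral deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Let $X$ be a regular, stationary and isotropic Gaussian field on the plane and let $\theta$ be a diffeomorphism fixing the origin. Fournier proved that $\theta$ is a spiral deformation as soon as the mean Euler characteristics of the excursion sets of $X\circ\theta$ over rectangles are invariant under rotations. We ask what remains of this theorem when the invariance only holds up to a relative error $\eps\le1$. We assume a mild decay of the covariance of $X$ and we work on a centered disc whose image has area $\pi R^2$, with $R\ge2$. In the worst case, the uniform distance between the covariance of $X\circ\theta$ and those produced by spiral deformations is then of exact order $\min\{1,\eps+\eps^2\log R\}$. If the spiral maps may take their values in $\R^n$, $n\geq 2$, the exact order is $\min\{1,\eps+\eps^2(\log R)/n\}$, with constants independent of $n$. On the whole plane, the characterization is therefore unstable. We show that neither finitely many extra dimensions nor a change of the underlying isotropic field restores stability.

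\vspace{1cm}

A common way to model spatial data whose correlations vary with position and direction is to compose a stationary and isotropic field $X$ with a deterministic bijection $\theta$ of the plane. The model $X_\theta=X\circ\theta$ goes back to Sampson and Guttorp \cite{SG92}. The estimation of $\theta$ from one densely observed realization is treated in \cite{AS08} and \cite{AC09}. When $\theta$ is linear, anisotropy can be estimated and tested from level sets alone; see \cite{C87} and, for recent work, \cite{ADD25}.

Fournier \cite{F17} studied nonlinear deformations through the mean Euler characteristic of excursion sets. She calls $\theta$ \emph{$\chi$-isotropic} if this mean, computed over a rectangle, is unchanged when the rectangle is rotated about the origin. Using her joint work with Briant \cite{BF17}, she proved that the $\chi$-isotropic deformations are the \emph{spiral deformations} $re^{i\varphi}\mapsto f(r)e^{i(g(r)\pm\varphi)}$, which are also those that make $X_\theta$ isotropic. Since a mean is never measured exactly, the following question is natural. \emph{If the mean Euler characteristics are almost invariant under rotations, is the deformed field close to one that comes from a spiral deformation?}

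In Section \ref{sec-notion} we define $\eps$-$\chi$-isotropic deformations, for which the invariance holds up to a factor $e^\eps$. We assume throughout that $X$ is Gaussian and regular, and that its covariance has a mild decay (Assumption \textbf{(H)} below). The covariance of $X_\theta$ is then within $O(\eps)$ of its average over all rotations. But this average need not be the covariance of a deformed field. The problem is to find an isotropic approximation inside the model, or inside its usual enlargement, in which the deformation takes its values in $\R^n$ \cite{BSZ12}.

The answer depends on the size of the observation window. On the centered disc whose image has area $\pi R^2$, the worst-case error on the covariance is, up to constant factors,
\[
\min\Big\{1,\ \eps+\eps^2\,\frac{\log R}{n}\Big\}\qquad(0<\eps\le1,\ R\ge2,\ n\ge2).
\]
In the plane, an error of order $\eps$ is thus guaranteed as long as $\log R$ is of order $1/\eps$, and the guarantee is lost entirely when $\log R$ reaches order $1/\eps^2$. The reason is that $\theta$ may bend the circles about the origin by an angle of order $\eps$ at every scale between $1$ and $R$, uniformly all around. Comparing a rectangle with its rotated copies hardly detects this bending. Yet each scale lengthens the circles by a fraction of order $\eps^2$, which a spiral deformation cannot imitate.

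The closest earlier results belong to geometric function theory, because the maps $\theta\circ\rho\circ\theta^{-1}$, with $\rho$ a rotation, form a uniformly bi-Lipschitz group. By a theorem of Sullivan and Tukia (see \cite{T80}), such a group is quasiconformally conjugate to a conformal group. This controls angles, whereas a covariance depends on distances. It is known that the orbits of uniformly bi-Lipschitz groups can be snowflake curves: the idea is due to Tukia \cite{T81}, McKemie \cite{McK87} adapted it to small distortion, and Mayer \cite{M95} studied the orbits of one-parameter groups. Our example is a smooth version of this idea. That flatness of order $\eps$ costs only $\eps^2$ in length at each scale is also a familiar principle \cite{J90,MV90}. What appears to be new is the stability question itself and its two-sided answer, in particular the dependence on $n$. Our main tools are John's theorem on near-isometries \cite{J61} and a twist of the kind introduced by Nash \cite{N54}.

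We prove three main results. Proposition \ref{prop-circles} describes all the distances $|\theta(x)-\theta(y)|$ up to a relative error $O(\eps)$, for small $\eps$. Theorem \ref{thm-upper} uses it to construct the spiral approximation. Theorem \ref{thm-lower} shows that the logarithmic term is necessary, even if the underlying field may be changed. The exact order and the instability on the whole plane follow as Corollaries \ref{cor-sharp} and \ref{cor-plane}.

\section{Notations and assumptions}
\label{sec-notations}

We identify $\R^2$ with $\C$. We write $\rho_\alpha(x)=e^{i\alpha}x$ and $s(\alpha)=2\sin(\alpha/2)$, so that $2\alpha/\pi\le s(\alpha)\le\alpha$ on $[0,\pi]$. Length and area are denoted by $|\cdot|_1$ and $|\cdot|_2$. A \emph{deformation} is an orientation-preserving $\mathcal C^2$-diffeomorphism $\theta$ of $\R^2$ with $\theta(0)=0$. Its Jacobian matrix is $J_\theta$, and we set
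\[
d(x,y)=|\theta(x)-\theta(y)|.
\]

The underlying field $X$ has covariance $C(|x-y|)$, so that $X_\theta$ has covariance $C(d(x,y))$. The following assumptions, called \textbf{(H)}, are in force in the whole paper:
\[
\left\{
\begin{aligned}
&X\text{ is centered, Gaussian, stationary, isotropic and a.s. of class }\mathcal C^2,\\
&\text{the first and second derivatives of $X$ at $0$ are jointly non-degenerate,}\\
&C(0)=1\text{ and }C''(0)=-1,\\
&C'(t)=O(1/t)\text{ and }C(t)=O(1/\log t)\text{ as }t\to+\infty.
\end{aligned}
\right.
\]
Only the last line is added to the assumptions of \cite{F17}. It holds for the Gaussian, Mat\'ern and Cauchy covariances, but not for the random plane wave.

We record two consequences. First, for $t,t'>0$,
\begin{equation}
\label{C1}
|C(t)-C(t')|\le\min\{|t-t'|,\,K|\log(t/t')|\},\qquad 1-C(t)\le t^2/2.
\end{equation}
Second, $C(t)<1$ for $t>0$, since otherwise isotropy would force $X$ to be constant. As $C$ tends to $0$ at infinity and $C''(0)<0$, we may fix $t_0\in(0,1]$ such that
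\begin{equation}
\label{C2}
C'<0\text{ on }(0,2t_0]\quad\text{and}\quad C\le C(2t_0)\text{ on }[2t_0,+\infty).
\end{equation}
The letters $K$ and $c$ denote positive constants that may change from line to line. Like the constants in $O(\cdot)$, they depend at most on the function $C$, and never on $\theta$, $\eps$, $R$ or $n$.

\begin{defn}
For $n\ge2$, a spiral map into $\R^n$ is a continuous map $\sigma:\R^2\to\R^n$ such that $\sigma\circ\rho_\alpha=U_\alpha\circ\sigma$ for a continuous morphism $\alpha\mapsto U_\alpha$ from $\R/2\pi\mathbb Z$ to $SO(n)$. The set of these maps is denoted by $\mathcal S_n$.
\end{defn}
In suitable orthonormal coordinates, a spiral map reads
\begin{equation}
\label{spiral}
\sigma(re^{i\varphi})=\big(f_0(r),\,f_1(r)e^{iq_1\varphi},\dots,f_\nu(r)e^{iq_\nu\varphi}\big)\in\R^{n-2\nu}\times\C^\nu,
\end{equation}
with $\nu\le n/2$ and positive integers $q_1,\dots,q_\nu$, which we call its frequencies. The homeomorphisms in $\mathcal S_2$ are the spiral deformations of \cite{F17}; as in that paper, they are not required to be differentiable.

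\begin{rem}
If $\tilde X$ is stationary and isotropic on $\R^n$ and $\sigma\in\mathcal S_n$, then $\tilde X\circ\sigma$ is isotropic. Conversely, suppose that $\tilde X$ has an injective radial covariance, that $\sigma$ is continuous with $\sigma(0)=0$, and that $\tilde X\circ\sigma$ is isotropic. Then $\sigma(x)\mapsto\sigma(\rho_\alpha x)$ preserves distances and fixes $0$. It extends uniquely to an orthogonal map of the linear span of $\sigma(\R^2)$, and it follows that $\sigma\in\mathcal S_n$.
\end{rem}

Let $B_\theta(R)$ be the closed disc centered at $0$ such that $|\theta(B_\theta(R))|_2=\pi R^2$. Thus $R$ is the radius of the window measured in correlation lengths. For $\sigma\in\mathcal S_n$ and a function $\tilde C$, we set
\[
\err_R(\theta;\sigma,\tilde C)=\sup_{x,y\in B_\theta(R)}\big|C(d(x,y))-\tilde C(|\sigma(x)-\sigma(y)|)\big|.
\]
The main case is $\tilde C=C$. The second term is then the covariance of an isotropic deformed field whenever $C$ is a valid covariance on $\R^n$. This is true for all $n$ in the three families named above.

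\section{Notion of $\eps$-$\chi$-isotropic deformation}
\label{sec-notion}

For a rectangle $T$, in any position, let $A_u(X_\theta,T)=\{x\in T:X_\theta(x)\ge u\}$. The mean Euler characteristic of this set is (see \cite[Section 3]{F17} and \cite[Theorem 12.4.2]{AT07})
\[
\E[\chi(A_u(X_\theta,T))]=e^{-u^2/2}\Big(u\,\frac{|\theta(T)|_2}{(2\pi)^{3/2}}+\frac{|\partial\theta(T)|_1}{4\pi}\Big)+\mathbb P(X(0)\ge u).
\]
We only need the level $0$. Removing the term that does not depend on $T$, we set
\[
M_\theta(T)=\E[\chi(A_0(X_\theta,T))]-\frac12=\frac{|\partial\theta(T)|_1}{4\pi}.
\]

\begin{defn}
A deformation $\theta$ is $\eps$-$\chi$-isotropic if $M_\theta(\rho(T))\le e^\eps M_\theta(T)$ for every rectangle $T$ and every $\rho\in SO(2)$.
\end{defn}

\begin{prop}
\label{prop-equiv}
The following conditions are equivalent:
\begin{itemize}
\item[(a)] $\theta$ is $\eps$-$\chi$-isotropic;
\item[(b)] $|J_\theta(\rho x)\rho v|\le e^\eps|J_\theta(x)v|$ for all $x,v\in\R^2$ and $\rho\in SO(2)$;
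\item[(c)] $d(\rho x,\rho y)\le e^\eps d(x,y)$ for all $x,y\in\R^2$ and $\rho\in SO(2)$.
\end{itemize}
\end{prop}
{\bf Proof.}
Assume (a) and let $T$ collapse onto the segment $S=[x,x+tv]$. We get $|\theta(\rho(S))|_1\le e^\eps|\theta(S)|_1$, and (b) follows as $t\to0$. Condition (b) says that the differential of $\theta\circ\rho\circ\theta^{-1}$ has norm at most $e^\eps$. This map is then $e^\eps$-Lipschitz, which is (c). Finally, such a map multiplies lengths by at most $e^\eps$, which gives (a).\hfill$\Box$

\begin{rem}
By (c) and (\ref{C1}), a rotation changes the covariance of $X_\theta$ by at most $K\eps$. Averaging over rotations therefore gives an isotropic Gaussian field whose covariance is within $K\eps$ of that of $X_\theta$ on the whole plane.
\end{rem}

\begin{ex}
\label{ex-linear}
Let $\eps\le1$ and $R\geq2$. The linear map $\theta=\mathrm{diag}(e^{\eps/2},e^{-\eps/2})$ is $\eps$-$\chi$-isotropic. A spiral map gives the same distance to the pairs $(0,t_0)$ and $(0,it_0)$. Hence, for every $\sigma\in\mathcal S_n$ and every $\tilde C$,
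\[
\err_R(\theta;\sigma,\tilde C)\ge\tfrac12\big(C(t_0e^{-\eps/2})-C(t_0e^{\eps/2})\big)\ge c\,\eps .
\]
\end{ex}

\section{What does $\theta$ do to circles?}
\label{sec-circles}

In this section, $\theta$ is $\eps$-$\chi$-isotropic.

\subsection{Reduction by a spiral deformation}
\label{sec-reduction}

The distance $d$ comes from the Riemannian metric $g_x(v)=|J_\theta(x)v|^2$. Let $\bar g$ be the average of $g$ over all rotations. By Proposition \ref{prop-equiv}, $e^{-2\eps}g\le\bar g\le e^{2\eps}g$. In polar coordinates,
\[
\bar g=a_1(r)^2dr^2+a_2(r)^2\big(d\varphi+a_3(r)\,dr\big)^2,
\]
where $a_1,a_2>0$ and $a_1$ is bounded near $0$. We define
\[
\sigma_0(re^{i\varphi})=\Big(\int_0^ra_1\Big)\exp\Big(i\varphi+i\int_1^ra_3\Big).
\]
The modulus of $\sigma_0$ is the $\bar g$-distance to the origin, which tends to infinity with $r$. So $\sigma_0$ is a spiral deformation. In the coordinates that it defines, $\bar g$ has the form $dr^2+L(r)^2d\varphi^2$.

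Until the end of Section \ref{sec-upper}, \emph{we replace $\theta$ by $\theta\circ\sigma_0^{-1}$}. Since $\sigma_0$ commutes with rotations, this preserves condition (c), the class $\mathcal S_n$ and the approximation problem. The new $\theta$ is an orientation-preserving homeomorphism. The $\bar g$-distance $\bar d$ now satisfies
\begin{equation}
\label{normal}
\left\{
\begin{aligned}
&e^{-\eps}\bar d\le d\le e^\eps\bar d,\\
&\bar d\text{ is invariant under }O(2),\text{ reflections included},\\
&\bar d(x,y)\ge\big||x|-|y|\big|,\text{ with equality on each ray from }0.
\end{aligned}
\right.
\end{equation}
In particular $e^{-\eps}|x|\le|\theta(x)|\le e^\eps|x|$, and $B_\theta(R)$ has radius at most $e^\eps R$. Moreover, $\theta\circ\rho\circ\theta^{-1}$ is $e^{2\eps}$-bi-Lipschitz for every $\rho\in O(2)$. We shall apply the following result to these maps.

\begin{thm}[John \cite{J61}; see also {\cite[Chapter 14]{BL00}}]
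\label{thm-john}
There is an absolute constant $K$ with the following property. If $\Phi:\R^2\to\R^2$ is $e^\eta$-bi-Lipschitz with $\eta\le1$, then for every disc of radius $t$ there is an isometry $U$ of the plane such that $|\Phi-U|\le K\eta t$ on this disc.
\end{thm}
For small $\eta$, the isometry $U$ has the same orientation as $\Phi$, as one sees by comparing winding numbers on the boundary of the disc. In the rest of the section, $\eps$ is smaller than a suitable absolute constant.

\subsection{Length of the chords}

For $r>0$ and $\alpha\in(0,\pi]$, we set
\[
D(r,\alpha)^2=\frac1{2\pi}\int_0^{2\pi}d\big(re^{i\varphi},re^{i(\varphi+\alpha)}\big)^2d\varphi,
\qquad
w(r,\alpha)=\log\frac{D(r,\alpha)}{r\,s(\alpha)}.
\]
By (c), each distance in the integral is within a factor $e^\eps$ of $D(r,\alpha)$. The function $w$ measures the stretching of the circle of radius $r$ at the angular scale $\alpha$.

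\begin{prop}
\label{prop-circles}
Let $r,r'>0$ and $0<\alpha\le\beta\le\pi$.
\begin{itemize}
\item[(i)] For every $\varphi$,
\[
d\big(re^{i\varphi},r'e^{i(\varphi\pm\alpha)}\big)^2=(1+O(\eps))\big((r-r')^2+D(r,\alpha)D(r',\alpha)\big).
\]
\item[(ii)] We have $w(r,\pi)=O(\eps)$ and
\[
-K\eps\le w(r,\alpha)-w(r,\beta)\le K\eps+K\eps^2\log(\beta/\alpha).
\]
\item[(iii)] If $|r-r'|\le\min\{D(r,\alpha),\eps r\}$, then $w(r',\alpha)=w(r,\alpha)+O(\eps)$.
\end{itemize}
\end{prop}

The key step is that two consecutive chords of the image of a circle make almost the same angle as on the circle itself. For $x\ne y$, we write
\[
[x,y]_\theta=\frac{\theta(x)-\theta(y)}{x-y}\in\C\setminus\{0\}.
\]

\begin{lem}
\label{lem-turn}
For $x\ne0$ and $\alpha\in(0,\pi]$, $\;[\rho_\alpha x,\rho_{2\alpha}x]_\theta=(1+O(\eps))\,[x,\rho_\alpha x]_\theta$.
\end{lem}
{\bf Proof.}
The fundamental group of $\{(x,y):x\ne y\}$ is generated by the loop $(e^{i\varphi},0)$. Along this loop, $[x,y]_\theta$ has winding number $0$, because $\theta$ preserves orientation. Hence $[x,y]_\theta$ has a continuous logarithm. The function $l(\varphi)=\log[\rho_\varphi x,\rho_{\varphi+\alpha}x]_\theta$ is then continuous and $2\pi$-periodic, so $b(\varphi)=l(\varphi+\alpha)-l(\varphi)$ has mean zero. With $p_j=\theta(\rho_{\varphi+j\alpha}x)$, we have
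\[
e^{b(\varphi)}=e^{-i\alpha}\,\frac{p_2-p_1}{p_1-p_0}.
\]
This number has modulus between $e^{-\eps}$ and $e^\eps$. Changing $\varphi$ amounts to applying a map $\theta\circ\rho\circ\theta^{-1}$, $\rho\in SO(2)$, to the three points. By Theorem \ref{thm-john} on the disc of center $p_1$ and radius $2|p_1-p_0|$, the quotient changes by $O(\eps)$. Since $b$ is continuous, it is constant up to $O(\eps)$. Its mean being zero, $b=O(\eps)$.\hfill$\Box$

\medskip\noindent
{\bf Proof of Proposition \ref{prop-circles}.}
(i) Let $p,q$ be the images of $re^{i\varphi}$ and $re^{i(\varphi\pm\alpha)}$, and let $p',q'$ be the corresponding images for the radius $r'$. Put $\ell=|p-q'|$. By (\ref{normal}), $|p-p'|$ and $|q-q'|$ are within a factor $e^\eps$ of $|r-r'|$, and they are at most $e^{2\eps}\ell$. The four points thus lie in a disc of radius $O(\ell)$.

For a suitable reflection $\rho$, the map $\theta\circ\rho\circ\theta^{-1}$ exchanges $p$ with $q$ and $p'$ with $q'$. By Theorem \ref{thm-john}, an orientation-reversing isometry $U$ does the same up to $O(\eps\ell)$. In suitable Cartesian coordinates, $U(z)=\bar z+b$ with $b$ real. Since $2b=U(U(p))-p=O(\eps\ell)$, we get $q=\bar p+O(\eps\ell)$ and $q'=\overline{p'}+O(\eps\ell)$. The identity
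\[
|p-\overline{p'}|^2-|p-p'|^2=4\,\mathrm{Im}(p)\,\mathrm{Im}(p')=\pm|p-\bar p|\,|p'-\overline{p'}|
\]
then gives
\[
\big|\ell^2-|p-p'|^2\big|=|p-q|\,|p'-q'|+O(\eps\ell^2).
\]
The absolute value on the left can be removed, because $\ell^2-|p-p'|^2\ge-K\eps\ell^2$. This proves (i).

\smallskip
(ii) We apply Theorem \ref{thm-john} to $\theta\circ\rho_\pi\circ\theta^{-1}$, which fixes $0$, on the centered disc of radius $2r$. There is $\lambda$ of modulus $1$ such that $\theta(-x)=\lambda\theta(x)+O(\eps r)$ for $|x|=r$. Using this twice, we find $\lambda=\pm1+O(\eps)$. With the sign $+$, the loop $\theta(re^{i\varphi})$ would be homotopic in $\C\setminus\{0\}$ to the $\pi$-periodic loop $\frac12(\theta(re^{i\varphi})+\theta(-re^{i\varphi}))$, whose winding number is even. This is impossible. Hence $D(r,\pi)=2r(1+O(\eps))$, that is, $w(r,\pi)=O(\eps)$.

Next we double the angle. Let $\alpha\le\pi/2$, $v(\varphi)=\theta(re^{i(\varphi+\alpha)})-\theta(re^{i\varphi})$ and $v_+=v(\cdot+\alpha)$. In $L^2(d\varphi/2\pi)$, both functions have norm $D(r,\alpha)$ and their sum has norm $D(r,2\alpha)$. Lemma \ref{lem-turn} gives $v_+=(1+O(\eps))e^{i\alpha}v$. Therefore $\|v_+-v\|=(s+\omega)D(r,\alpha)$, where $s=s(\alpha)$ and $\omega=O(\eps)$. By the parallelogram law,
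\[
D(r,2\alpha)^2=\big(4-(s+\omega)^2\big)D(r,\alpha)^2 .
\]
Since $s(2\alpha)^2=(4-s^2)s^2$, this reads
\[
e^{2w(r,2\alpha)-2w(r,\alpha)}=1-\frac{2s\omega+\omega^2}{4-s^2}.
\]
As $4-s^2\geq2$, we obtain
\[
-K\eps\alpha\le w(r,\alpha)-w(r,2\alpha)\le K\eps\alpha+K\eps^2 .
\]
Summing these inequalities proves (ii) when $\beta/\alpha$ is a power of $2$.

It remains to treat $\beta/2\le\alpha<\beta$. For an arc $I$ of the circle of radius $r$, let $[I]$ be the value of $[\cdot,\cdot]_\theta$ at its endpoints. If $I$ has angle at most $\pi$ and halves $I_-$ and $I_+$, then $[I]=\lambda[I_-]+(1-\lambda)[I_+]$ with $|\lambda|\le1$. So Lemma \ref{lem-turn} gives $[I_\pm]=(1+O(\eps))[I]$. By induction, a dyadic subarc $I_k$ of generation $k$ satisfies
\[
\big|[I_k]-[I]\big|\le\big((1+K\eps)^k-1\big)\,\big|[I]\big|.
\]
Let $I$ have angle $\beta$ and let $I'$ be its initial subarc of angle $\alpha$. The binary expansion of $\alpha/\beta$ splits $I'$ into consecutive dyadic subarcs $I_k$, at most one for each $k$. Then $[I']=\sum\lambda_k[I_k]$, where the $\lambda_k$ are quotients of chords, with $\sum\lambda_k=1$ and $|\lambda_k|\le K2^{-k}$. It follows that $[I']=(1+O(\eps))[I]$, hence $w(r,\alpha)=w(r,\beta)+O(\eps)$.

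\smallskip
(iii) Write $D=D(r,\alpha)$, $p_j=\theta(re^{ij\alpha})$ and $p_j'=\theta(r'e^{ij\alpha})$. The disc of center $p_0$ and radius $2D$ contains $p_1$ and $p_0'$. We apply Theorem \ref{thm-john} to $\theta\circ\rho_\alpha\circ\theta^{-1}$ on this disc and get $\lambda$ such that
\[
p_2-p_1=\lambda(p_1-p_0)+O(\eps D),\qquad p_1'-p_1=\lambda(p_0'-p_0)+O(\eps D).
\]
By the first relation and Lemma \ref{lem-turn}, $\lambda=e^{i\alpha}+O(\eps)$. The second one then gives
\[
p_1'-p_0'=p_1-p_0+O\big(s(\alpha)|r-r'|+\eps D\big).
\]
By (ii), $w\ge-K\eps$, so $s(\alpha)|r-r'|\le\eps r s(\alpha)\le K\eps D$. Thus $D(r',\alpha)=(1+O(\eps))D$. Since $r'=(1+O(\eps))r$, the proof is complete.\hfill$\Box$

\section{Approximation of $\theta$ by spiral maps}
\label{sec-upper}

\begin{thm}
\label{thm-upper}
Assume \textbf{(H)}. Let $\eps\in(0,1]$, $R\ge2$ and $n\ge2$. For every $\eps$-$\chi$-isotropic deformation $\theta$, there is an injective $\sigma\in\mathcal S_n$ such that
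\[
\err_R(\theta;\sigma,C)\le K\min\Big\{1,\ \eps+\eps^2\,\frac{\log R}n\Big\}.
\]
For $n=2$ one may take the spiral deformation $\sigma_0$ of Section \ref{sec-reduction}, which does not depend on $R$.
\end{thm}

We keep the reduction of Section \ref{sec-reduction}, and we set
\[
Q=\big\lceil e^{1/\eps}R^{8/n}\big\rceil,\qquad\eta=\eps^2\log Q .
\]
Then $Q^{-1}\le\eps\le\eta\le8(\eps+\eps^2(\log R)/n)$. The error never exceeds $2$, so we may assume that $\eta$ is smaller than a suitable constant, and we must reach an error $O(\eta)$.

The proof uses two lemmas. The first one isolates the stretching of each circle at the scale of the correlation length, and shows that it varies slowly with the radius.

\begin{lem}
\label{lem-W}
There is a function $W$ on $[0,+\infty)$ such that
\begin{itemize}
\item[(a)] $|w(r,\alpha)-W(r)|\le K\eps+K\eps^2|\log D(r,\alpha)|$;
\item[(b)] $-K\eps\le W(r)\le K\eps+K\eps^2\log(1+r)$;
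\item[(c)] $|W(r)-W(r')|\le K\eta$ whenever $|r-r'|\le Q^9$.
\end{itemize}
\end{lem}
{\bf Proof.}
For $\alpha\le\beta$, Proposition \ref{prop-circles} (ii) gives $\log\frac{D(r,\beta)}{D(r,\alpha)}\ge\frac12\log\frac\beta\alpha-K$. Using (ii) again,
\[
-K\eps\le w(r,\alpha)-w(r,\beta)\le K\eps+K\eps^2\log_+\frac{D(r,\beta)}{D(r,\alpha)} .
\]
Recall that $r\le D(r,\pi)\le3r$. For $r\ge1$, we choose by continuity $\alpha_r$ with $D(r,\alpha_r)=1$. For $0<r<1$, we take $\alpha_r=\pi$. We set $W(r)=w(r,\alpha_r)$ and $W(0)=0$. Comparing $\alpha_r$ with $\alpha$ gives (a), and comparing it with $\pi$ gives (b).

If $\min\{r,r'\}\le Q^{10}$, then (c) follows from (b). Otherwise, we choose $\alpha$ such that $D(r,\alpha)=Q^9\le\eps r$. Proposition \ref{prop-circles} (iii) gives $w(r',\alpha)=w(r,\alpha)+O(\eps)$, and we apply (a) at $r$ and at $r'$.\hfill$\Box$

\medskip
The second lemma provides orbits of any prescribed speed $a$ that are almost straight at the scale $\sqrt Q$ and never come back close to themselves. We use the frequencies $1,Q,Q^2,\dots$ and fill them in this order, each one up to the radius $Q^2$. Precisely, for $a\ge0$ we define $b_j(a)\in[0,Q^2]$ and $\Gamma$ by
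\[
Q^{2j}b_j(a)^2=\min\Big\{Q^{2j+4},\Big(a^2-\sum_{0\le l<j}Q^{2l+4}\Big)_+\Big\},
\qquad
\Gamma(a,\varphi)=\big(b_j(a)e^{iQ^j\varphi}\big)_{j\ge0}.
\]
Thus $\sum_jQ^{2j}b_j(a)^2=a^2$. For $a>0$, let $J$ be the last index with $b_J(a)>0$. Then
\begin{equation}
\label{top}
b_j(a)=Q^2\text{ for }j<J,\qquad a^2\le2Q^{2J+4},\qquad a\ge Q^{J+1}\text{ if }J\ge1 .
\end{equation}

\begin{lem}
\label{lem-twist}
Let $a,a'>0$, $\alpha\in(0,\pi]$ and $Z=|\Gamma(a,\alpha)-\Gamma(a,0)|$.
\begin{itemize}
\item[(a)] $|\Gamma(a,\varphi)|\le a$ and $|\Gamma(a,\varphi)-\Gamma(a',\varphi)|^2\le4Q^4|\log(a/a')|$.
\item[(b)] If $a\,s(\alpha)\le\sqrt Q$, then $Z=(1+O(1/Q))\,a\,s(\alpha)$. Otherwise $Z\ge\sqrt Q/2$.
\end{itemize}
\end{lem}
{\bf Proof.}
(a) The first bound is clear. The $b_j$ are nondecreasing, so the squared distance is at most $|\sum b_j(a)^2-\sum b_j(a')^2|$. The function $\sum b_j^2$ is continuous and piecewise differentiable, with derivative $2aQ^{-2J}\le4Q^4/a$.

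(b) We have $Z^2=\sum_j4b_j(a)^2\sin^2(Q^j\alpha/2)$. If $J=0$, then $Z=a\,s(\alpha)$. Let $J\ge1$. If $a\,s(\alpha)\le\sqrt Q$, then $Q^J\alpha\le a\alpha/Q\le2Q^{-1/2}$ by (\ref{top}), and it suffices to expand the sines. Suppose now that $a\,s(\alpha)>\sqrt Q$. If $Q^J\alpha\le\pi$, then $Z\ge2a\alpha/\pi\ge\sqrt Q/2$. If not, some $j<J$ satisfies $\pi/Q<Q^j\alpha\le\pi$, and this term alone gives $Z\ge2Q$.\hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{thm-upper}.}
\emph{Construction of $\sigma$.} The window is contained in $\{|x|\le2R\}$. If $n\le8$, we set $a(r)=0$. If $n>8$, let $V$ be the piecewise affine function that interpolates $\max\{W,\eta\}$ at the multiples of $Q^9$. By Lemma \ref{lem-W}, we have $V\ge\eta$, $V=W+O(\eta)$ and $|V'|\le K\eta Q^{-9}$. We then set
\[
a(r)=r\,\min\{1,rQ^{-20}\}\,\sqrt{e^{2V(r)}-1}.
\]
In both cases, for $r,r'\in[0,2R]$ with $|r-r'|\le Q$,
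\begin{equation}
\label{amplitude}
r^2+a(r)^2=r^2e^{2W(r)+O(\eta)},\qquad|\Gamma(a(r),\varphi)-\Gamma(a(r'),\varphi)|\le KQ^{-2}.
\end{equation}
For $n\le8$, this holds because $R\le Q$, so that $W=O(\eta)$ on $[0,2R]$. Let $n>8$. The first relation is immediate for $r\ge Q^{20}$, and for smaller $r$ both $V$ and $W$ are $O(\eta)$. For the second one, if $\min\{r,r'\}\le Q^9$, then $a(r)$ and $a(r')$ are $O(Q^{-2})$. Beyond $Q^9$ we have
\[
|(\log a)'|\le\frac2r+\frac{|V'|}{1-e^{-2V}}\le KQ^{-9}.
\]
In either case Lemma \ref{lem-twist} (a) applies. We now define
\[
\sigma(re^{i\varphi})=\Big(re^{i\varphi},\ \Gamma\big(a(\min\{r,2R\}),\varphi\big)\Big).
\]
If $n\le8$, this is the identity of the plane, that is, $\sigma_0$ in the original coordinates. If $n>8$, Lemma \ref{lem-W} (b) gives $a\le KR^2$ on $[0,2R]$. By (\ref{top}), either $J=0$ or $(e^{1/\eps}R^{8/n})^{J+1}\le KR^2$. So $\Gamma$ uses at most $n/4$ complex coordinates. As $2+n/2\le n$, the map $\sigma$ belongs to $\mathcal S_n$, and it is injective.

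\smallskip
\emph{Comparison of the covariances.} Let us write $\ell\simeq\ell'$ when $|C(\ell)-C(\ell')|\le K\eta$. By (\ref{C1}), this holds if $\ell'=(1+O(\eta))\ell+O(\eta)$. It also holds if $\ell$ and $\ell'$ are both at least $\sqrt Q/2$, since there $|C|\le K/\log Q\le K\eps$.

We must show that $d(x,y)\simeq|\sigma(x)-\sigma(y)|$ on the window. By symmetry and continuity, we may suppose that $x$ and $y$ have moduli $0<r\le r'\le2R$ and make an angle $\alpha\in(0,\pi]$. If $r'-r>Q$, both distances exceed $Q/2$. So let $r'-r\le Q$, and put
\[
s=s(\alpha),\qquad t=rse^{W(r)},\qquad t'=r'se^{W(r)},\qquad\ell^2=(r'-r)^2+tt'.
\]
We compare each of the two distances with $\ell$.

By (\ref{amplitude}) and Lemma \ref{lem-twist} (b), applied with $a=a(r)$,
\[
\begin{aligned}
|\sigma(x)-\sigma(y)|&=\sqrt{(r'-r)^2+rr's^2+Z^2}+O(Q^{-2})\\
&\simeq\sqrt{(r'-r)^2+(rr'+a(r)^2)s^2}.
\end{aligned}
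\]
Moreover,
\[
rr'+a(r)^2=r(r'-r)+r^2e^{2W(r)+O(\eta)}=(1+O(\eta))\,rr'e^{2W(r)}.
\]
Indeed, $W(r)=O(\eta)$ if $r\le Q^2$; otherwise $r'-r\le\eta r$, and $W\geq-K\eps$. Hence $|\sigma(x)-\sigma(y)|\simeq\ell$.

Write $D=D(r,\alpha)$ and $D'=D(r',\alpha)$. Lemma \ref{lem-W} (a) and (c) give $|\log(D/t)|\le K\eta+K\eps^2|\log D|$, and the same bound for $D'$ and $t'$. Since $\eps$ is small, it follows that
\[
|\log(D/t)|\le K\eta+K\eps^2|\log t|,\qquad|\log(D'/t')|\le K\eta+K\eps^2|\log t'| .
\]
Note that $t\le t'$, that $t'\le2Qt$ if $r\ge1$, and that $t'\le KQ$ if $r\le1$. There are three cases.
\begin{itemize}
\item If $t>Q$, then $DD'$ and $tt'$ are both at least $Q$.
\item If $Q^{-4}\le t\le Q$, then $Q^{-4}\le t'\le KQ^2$ and $DD'=(1+O(\eta))tt'$.
\item If $t<Q^{-4}$, then $t$ and $D$ are $O(Q^{-4})$, while $t'$ and $D'$ are $O(Q^2)$. So $DD'$ and $tt'$ are $O(Q^{-2})$.
\end{itemize}
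In each case, Proposition \ref{prop-circles} (i) gives $d(x,y)\simeq\ell$.\hfill$\Box$

\section{Is the logarithm necessary?}
\label{sec-lower}

In this section, the approximating field may have any continuous isotropic covariance. We only use the following property: a function $\tilde C$ is called \emph{admissible} if it is continuous and $\tilde C(|t-t'|)$ is a covariance on the real line. In particular, $C$ is admissible.

\begin{thm}
\label{thm-lower}
Assume \textbf{(H)}. There are $c,\eps_0>0$, depending only on $C$, with the following property. For each $\eps\in(0,\eps_0]$, there is an $\eps$-$\chi$-isotropic deformation $\theta$ of class $\mathcal C^\infty$ such that
\[
\err_R(\theta;\sigma,\tilde C)\ge\min\Big\{c,\ c\,\eps^2\,\frac{\log R}n-\eps\Big\}
\]
for all $R\ge2$, all $n\ge2$, all $\sigma\in\mathcal S_n$ and all admissible $\tilde C$.
\end{thm}

\subsection{Construction of the deformation}

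We send a sequence of circles to smoothed von Koch curves. The map is extended off these circles by a convolution formula in the manner of Beurling and Ahlfors \cite{BA56}.

\begin{prop}
\label{prop-example}
Let $r_j=e^{4\pi j}$ for $j\ge1$. For every small $\eps>0$, there are $\kappa\in[c\eps^2,1/4]$ and an $\eps$-$\chi$-isotropic deformation $\theta$ of class $\mathcal C^\infty$ such that $|\theta(x)|=e^{O(\eps)}|x|$ and
\begin{equation}
\label{snow}
d(r_j,r_je^{i\alpha})=e^{O(\eps)}\,r_j\,\alpha^{1-\kappa}\qquad\text{for }r_j^{-2}\le\alpha\le\eps^2 .
\end{equation}
\end{prop}
{\bf Proof.}
Let $\tau>0$ be small and $\kappa=\frac12\log_2(1+\tau^2)$. We fix an integer $N\ge1$; no constant below depends on it.

\smallskip
\emph{A curve.} For real $u$, we set $e_l(u)=(-1)^{l+\lfloor2^lu\rfloor}$ and
\[
m_k=\prod_{l=1}^k(1+i\tau e_l),\qquad m_0=1,\qquad\gamma(u)=\int_0^um_N .
\]
The function $m_k$ is $1$-periodic, has modulus $2^{\kappa k}$ and is constant on the dyadic intervals of length $2^{-k}$. The difference $m_{k+1}-m_k=i\tau e_{k+1}m_k$ has mean zero on each of these intervals. Summing a geometric series, we find $\int_0^u(m_N-m_k)=O(\tau2^{(\kappa-1)k})$ for $k\le N$. In particular, $\gamma(u)-u$ is $1$-periodic and $O(\tau)$.

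When we pass from one interval of length $2^{-k}$ to the next, a final block of binary digits changes from $01\cdots1$ to $10\cdots0$, or all the digits change from $1$ to $0$. Thanks to the alternating signs, $\sum_{l\le k}e_l$ changes by at most $4$, so $m_k$ is multiplied by $1+O(\tau)$. Therefore, for $0\le k\le N$,
\begin{equation}
\label{flat}
\gamma(u')-\gamma(u)=m_k(u)\big(u'-u+O(\tau2^{-k})\big)\qquad\text{if }|u'-u|\le2^{1-k}.
\end{equation}

For $h\in[2^{-N},2]$, let $k(h)=\max\{0,\lfloor\log_2(1/h)\rfloor\}$. Let $\psi$ be a fixed smooth function supported in $[-1,1]$, and $\psi_h=h^{-1}\psi(\cdot/h)$. An integration by parts and (\ref{flat}) give
\begin{equation}
\label{conv}
\psi_h*m_N(u)=\frac1h\int\psi'(z)\gamma(u-hz)\,dz=m_{k(h)}(u)\Big(\int\psi+O(\tau)\Big).
\end{equation}

\smallskip
\emph{A map of the strip.} We now take $\psi$ even with integral $1$, and we put $\tilde\psi(z)=z\psi(z)$. For $\zeta=u+iv$ with $|v|\le1$, we set $h=h(v)=(v^2+4^{-N})^{1/2}$ and
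\[
F(\zeta)=\psi_h*\gamma(u)+iv\,\psi_h*m_N(u).
\]
This map is smooth, with
\[
\begin{aligned}
\partial_uF&=\psi_h*m_N+i\,\frac vh\,(\psi')_h*m_N,\\
\partial_vF&=i\,\psi_h*m_N-\frac vh\Big(\tilde\psi_h*m_N+i\,\frac vh\,(\tilde\psi')_h*m_N\Big).
\end{aligned}
\]
The kernels $\psi'$, $\tilde\psi$ and $\tilde\psi'$ have integral zero, and $|v|\le h$. By (\ref{conv}), for every vector $z\in\C$,
\begin{equation}
\label{DF}
J_F(\zeta)z=m_{k(h)}(u)\big(z+O(\tau|z|)\big).
\end{equation}
Also, $F(\zeta)-\zeta=\big(\psi_h+i\frac vh(\psi')_h\big)*(\gamma-\mathrm{id})(u)=O(\tau)$.

Let $\xi$ be a smooth cutoff, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-\frac34,\frac34]$. We set $G_N(\zeta)=\zeta+\xi(v)(F(\zeta)-\zeta)$. For $|v|\ge\frac12$ we have $k(h)=0$, so $G_N$ also satisfies (\ref{DF}). Moreover, $G_N(\zeta+1)=G_N(\zeta)+1$ and $G_N(\zeta)=\zeta+O(\tau)$.

For $2^{-N}\le u\le1$, the difference $G_N(u)-G_N(0)$ is an average of $\gamma(u+z)-\gamma(z)$ over $|z|\le2^{-N}$. Formula (\ref{flat}), with base point $0$ and $k=k(u)$, gives
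\begin{equation}
\label{chord}
|G_N(u)-G_N(0)|=e^{O(\tau)}u^{1-\kappa}.
\end{equation}

\smallskip
\emph{The deformation.} Let $N_j=60j$, so that $2^{-N_j}\le r_j^{-3}$. We define $\theta(x)=x$ for $|x|\le e^{2\pi}$ and
\[
\theta\big(r_je^{2\pi i\zeta}\big)=r_je^{2\pi iG_{N_j}(\zeta)}\qquad(j\ge1,\ |\mathrm{Im}\,\zeta|\le1).
\]
These annuli cover the rest of the plane, and $\theta$ is the identity near their boundaries. Thus $\theta$ is smooth, its Jacobian determinant is positive, and $|\theta(x)|=e^{O(\tau)}|x|$. Being a proper local diffeomorphism of the plane, it is a diffeomorphism.

By (\ref{DF}), $|J_\theta(x)z|=e^{O(\tau)}2^{\kappa k}|z|$, where the integer $k$ depends only on $|x|$. So condition (b) of Proposition \ref{prop-equiv} holds if we take $\tau=c\eps$ with $c$ small enough. Finally, (\ref{snow}) follows from (\ref{chord}) with $u=\alpha/2\pi$, because $u^{1-\kappa}\le\eps$ and $|e^z-1|=e^{O(|z|)}|z|$ for small $z$.\hfill$\Box$

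\subsection{A gap in the frequencies}

A spiral map into $\R^n$ has at most $n/2$ frequencies. On some circle, it is therefore almost linear over a long range of scales around the correlation length. We show that this is incompatible with (\ref{snow}).

\medskip\noindent
{\bf Proof of Theorem \ref{thm-lower}.}
Let $\theta$ be given by Proposition \ref{prop-example}, and let
\[
\eta=\max\{\eps,\err_R(\theta;\sigma,\tilde C)\},\qquad\Lambda=R^{1/(20n)}.
\]
It is enough to prove that $\eps^2\log\Lambda\le K\eta$ whenever $\eta\le\eps_0$. We may assume that $\Lambda\ge e^{1/\eps}$, since otherwise there is nothing to prove. For $\eps_0$ small, $\Lambda$ then exceeds all the constants and fixed powers of $1/\eps$ that occur below.

We write $\tilde d(x,y)=|\sigma(x)-\sigma(y)|$. We work in $B'=\{x:|\theta(x)|\le R/2\}$, which is contained in $B_\theta(R)$. Any two points $x,y$ of $B'$ are joined in $B'$ by the path $\theta^{-1}([\theta(x),\theta(y)])$.

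\smallskip
\emph{From covariances to distances.} By (\ref{C2}), there are numbers $t_\pm=(1\pm K\eta)t_0$ such that $C>C(t_0)+\eta$ on $[0,t_-]$ and $C<C(t_0)-\eta$ on $[t_+,+\infty)$. Hence
\[
d\le t_-\ \Rightarrow\ \tilde C(\tilde d)>C(t_0),\qquad d\ge t_+\ \Rightarrow\ \tilde C(\tilde d)<C(t_0).
\]
So $\tilde C$ starts above $C(t_0)$ and reaches this value at a first point. After rescaling $\sigma$ and the argument of $\tilde C$, we may suppose that this point is $t_0$. We claim that, on $B'\times B'$,
\begin{equation}
\label{three}
d\ge t_+\Rightarrow\tilde d>t_0,\qquad\tilde d\le(1+K\eta)d+t_0,\qquad d\le\sqrt\eta\Rightarrow\tilde d\le K\sqrt\eta .
\end{equation}
The first assertion is clear. If $d(x,y)\le t_-$, then $\tilde d(x,\cdot)$ never takes the value $t_0$ on the path from $x$ to $y$, so $\tilde d(x,y)<t_0$. Cutting a general path into $\lceil d/t_-\rceil$ pieces gives the second assertion.

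For the third one, let $d(x,y)\le\sqrt\eta$ and $t=\tilde d(x,y)>0$. Along the path, $\tilde d(x,\cdot)$ takes every value in $[0,t]$. By (\ref{C1}), we get $\tilde C(0)-\tilde C\le3\eta$ on $[0,t]$. The function $(\tilde C(0)-\tilde C)^{1/2}$ is subadditive, because it is proportional to the $L^2$ norm of an increment of a stationary process. Thus
\[
c\le\big(\tilde C(0)-\tilde C(t_0)\big)^{1/2}\le\lceil t_0/t\rceil\sqrt{3\eta},
\]
and $t\le K\sqrt\eta$.

\smallskip
\emph{Choice of a circle.} We write $\sigma$ in the form (\ref{spiral}). One of the $n$ disjoint intervals $(\Lambda^{8p},\Lambda^{8p+8})$, $1\le p\le n$, contains no frequency. Let $\alpha_j=(t_0/r_j)^{1/(1-\kappa)}$. The numbers $1/\alpha_j$ form an increasing geometric sequence whose first term and ratio are at most $\Lambda$. So we can fix $j$ with $\Lambda^{8p+3}\le1/\alpha_j\le\Lambda^{8p+4}$. Every frequency $q_l$ is then either \emph{low}, with $q_l\alpha_j\le\Lambda^{-3}$, or \emph{high}, with $q_l\alpha_j\ge\Lambda^4$.

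Since $r_j\le1/\alpha_j\le\Lambda^{10n}=\sqrt R$, the circle of radius $r_j$ lies in $B'$. Since $\alpha_j\le\Lambda^{-11}$, we have $\Lambda\alpha_j\le\eps^2$ and $r_j^{-2}\le t_0^{-2}\alpha_j^{3/2}\le\alpha_j/\Lambda$. For $\mu\in[\Lambda^{-1},\Lambda]$, let $d(\mu)$ and $\tilde d(\mu)$ be the two distances between $r_j$ and $r_je^{i\mu\alpha_j}$. By (\ref{snow}) and (\ref{spiral}),
\[
d(\mu)=e^{O(\eps)}\,t_0\,\mu^{1-\kappa},\qquad\tilde d(\mu)^2=\sum_{l=1}^\nu4|f_l(r_j)|^2\sin^2(q_l\alpha_j\mu/2).
\]

\smallskip
\emph{Conclusion.} For $\mu\in[\Lambda^{-1},2\Lambda^{-1}]$ we have $d(\mu)\le\sqrt\eta$, so $\tilde d(\mu)^2\le K\eta$ by (\ref{three}). On this interval, $4\sin^2(q_l\alpha_j\mu/2)$ has average at least $1$ for each high frequency. The sum of $|f_l(r_j)|^2$ over the high frequencies is therefore at most $K\eta$. We expand the sines of the low frequencies and obtain a number $b\ge0$ such that
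\[
\tilde d(\mu)^2=(1+O(\eta))\,b^2\mu^2+O(\eta)\qquad\text{for }1\le\mu\le\Lambda .
\]
For some $\mu=1+O(\eta)$ in this range we have $d(\mu)\ge t_+$, hence $\tilde d(\mu)>t_0$. This shows that $b\ge(1-K\eta)t_0$. Taking now $\mu=\Lambda$ in the second assertion of (\ref{three}), we get
\[
(1-K\eta)\,t_0\Lambda\le\tilde d(\Lambda)\le(1+K\eta)\,t_0\Lambda^{1-\kappa}+t_0 .
\]
Thus $\Lambda^{-\kappa}\ge1-K\eta$, and $\kappa\log\Lambda\le K\eta$. Since $\kappa\ge c\eps^2$, the theorem is proved.\hfill$\Box$

\subsection{The exact order of stability}

\begin{cor}
\label{cor-sharp}
Assume \textbf{(H)}. For $\eps\in(0,1]$, $R\ge2$ and $n\ge2$, let
\[
\Delta=\sup_\theta\ \inf_{\sigma\in\mathcal S_n}\err_R(\theta;\sigma,C),
\]
where $\theta$ ranges over the $\eps$-$\chi$-isotropic deformations. Then, with constants depending only on $C$,
\[
c\,\min\Big\{1,\ \eps+\eps^2\,\frac{\log R}n\Big\}\le\Delta\le K\min\Big\{1,\ \eps+\eps^2\,\frac{\log R}n\Big\}.
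\]
The same bounds hold if the infimum is also taken over all admissible $\tilde C$, or if, for $n=2$, it is restricted to spiral deformations.
\end{cor}
{\bf Proof.}
The upper bound is Theorem \ref{thm-upper}. Example \ref{ex-linear} gives $\Delta\ge c\eps$, which settles the case $\eps\ge\eps_0$. For smaller $\eps$, Theorem \ref{thm-lower} shows that either $\Delta\ge c$, or $c\eps^2(\log R)/n\le\Delta+\eps\le K\Delta$.\hfill$\Box$

\begin{cor}
\label{cor-plane}
Assume \textbf{(H)}. There is $c>0$ such that, for every $\eps>0$, some $\eps$-$\chi$-isotropic deformation $\theta$ of class $\mathcal C^\infty$ has the two following properties.
\begin{itemize}
\item[(i)] For every $n\geq2$, every $\sigma\in\mathcal S_n$ and every mean-square continuous, stationary and isotropic field $\tilde X$ on $\R^n$, the covariances of $X_\theta$ and $\tilde X\circ\sigma$ are at uniform distance at least $c$ on $\R^2\times\R^2$.
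\item[(ii)] There is no spiral $\mathcal C^2$-diffeomorphism $\sigma$ for which $\log(M_\theta(T)/M_\sigma(T))$ is bounded over all rectangles $T$.
\end{itemize}
\end{cor}
{\bf Proof.}
We may assume that $\eps\le\eps_0$, and we take $\theta$ from Proposition \ref{prop-example}. Letting $R\to+\infty$ in Theorem \ref{thm-lower} gives (i). If the logarithm in (ii) were bounded, the proof of Proposition \ref{prop-equiv} would show that $\theta\circ\sigma^{-1}$ is $L$-bi-Lipschitz for some $L$. Then $d(r_j,r_je^{i\alpha})\le L|\sigma(r_j)|\alpha\le KL^2r_j\alpha$. For $\alpha=r_j^{-2}$ and $j$ large, this contradicts (\ref{snow}).\hfill$\Box$

\end{document}
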